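# The optimal order of the linear rate of the Glowinski–Le Tallec splitting method for monotone inclusions and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Glowinski–Le Tallec method with constant steps for finding a zero of $A+B$ in a Hilbert space. Here $A$ is maximal monotone, and $B$ is $\delta$-strongly monotone, $\sigma$-co-coercive and $L$-Lipschitz on the whole space, with $\delta/L^2\le\sigma\le 1/L$. Vuong and Strodiot obtained the rate $1-\sigma\delta$. We prove that the best worst-case R-linear rate over all choices of the two steps is $1-\Theta(\sigma\delta(\sigma L)^{-1/2})$. When $A$ is a subdifferential, it is $1-\Theta(\sigma\delta(\sigma L)^{-4/5})$. For equilibrium problems whose associated operator is strongly monotone and Lipschitz on the whole space, with condition number $\kappa=L/\delta$, this reduces the iteration bound from order $\kappa^2$ to order $\kappa^{6/5}$, up to a logarithmic factor. The exponent $6/5$ is optimal for the method.

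**Keywords** Glowinski–Le Tallec splitting · Monotone inclusion · Equilibrium problem · Linear convergence · Worst-case rate

## 1 Introduction

Equilibrium problems in the sense of Blum and Oettli [2] give a common formulation of minimization problems, variational inequalities and noncooperative games. Under convexity and differentiability assumptions they reduce to an inclusion $0\in Ax+Bx$, where $A$ is a normal cone. One method for such inclusions is the three-step scheme of Glowinski and Le Tallec [7], which uses an outer step $\lambda_1$ twice and a middle step $\lambda_2$ once.

Haubruge, Nguyen and Strodiot [8] analysed this scheme in finite dimension. Vuong and Strodiot [13, Theorem 3.2] improved their estimate in Hilbert spaces. If $B$ is $\sigma$-co-coercive and $\delta$-strongly monotone and $0<\lambda_2\le\lambda_1\le2\sigma$, they obtain the rate

$$\frac{1-\lambda_1(2\sigma-\lambda_1)\delta^2}{1+\lambda_2\delta},\tag{1.1}$$

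which equals $1-\sigma\delta$ at $\lambda_1=\lambda_2=\sigma$. If $B$ is only known to be strongly monotone and $L$-Lipschitz, then $\sigma=\delta/L^2$ and the rate is $1-\kappa^{-2}$, where $\kappa=L/\delta$. To our knowledge, no better order has been published for this scheme under these assumptions.

Tight contraction factors are known for the forward-backward, Peaceman–Rachford and Douglas–Rachford methods [3,6,12], and Briceño-Arias, Roldán and Taylor [4] recently obtained them for relaxed resolvents. Such estimates apply to the individual factors of the Glowinski–Le Tallec operator. In the range of (1.1), however, they improve only the constant in front of $\sigma\delta$ (Proposition 3.1).

Our strategy is to use cancellations between the three steps. When $\lambda_2/\lambda_1$ is suitably placed relative to $\sqrt2$ and $\sigma L$ is small, these cancellations permit steps much longer than $2\sigma$. The table gives the order of one minus the rate, for $B$ defined on the whole space and $\delta/L^2\le\sigma\le1/L$.

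| | General $\sigma$ | $\sigma=\delta/L^2$ |
|---|---|---|
| Vuong and Strodiot [13] | $\sigma\delta$ | $\kappa^{-2}$ |
| $A$ maximal monotone (Theorem 3.1) | $\sigma\delta\,(\sigma L)^{-1/2}$ | $\kappa^{-3/2}$ |
| $A$ a subdifferential (Theorem 3.2) | $\sigma\delta\,(\sigma L)^{-4/5}$ | $\kappa^{-6/5}$ |

Theorem 3.3 shows that no constant steps improve either of the last two lines by more than an absolute factor. The gain over [13] is unbounded as $\sigma L\to0$. When $\sigma L$ is of order one, the order found in [13] is optimal.

Section 2 fixes the setting. Section 3 contains the convergence theorems and the matching lower bounds. Section 4 treats equilibrium problems, and Section 5 concludes.

## 2 Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Our standing assumption is the following.

**(H)** The operator $A:H\to2^H$ is maximal monotone, and $B:H\to H$ satisfies, for all $x,x'\in H$,

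$$\langle Bx-Bx',x-x'\rangle\ge\max\{\delta|x-x'|^2,\ \sigma|Bx-Bx'|^2\},\qquad |Bx-Bx'|\le L|x-x'|,$$

where $0<\delta/L^2\le\sigma\le1/L$.

The relation between the constants is no restriction. A $\sigma$-co-coercive operator is $1/\sigma$-Lipschitz, and a $\delta$-strongly monotone $L$-Lipschitz operator is $\delta/L^2$-co-coercive. So we may replace $L$ by $\min\{L,1/\sigma\}$, and then $\sigma$ by $\max\{\sigma,\delta/L^2\}$.

Under (H), the sum $A+B$ has a unique zero $x^*$. The resolvents $J_{\lambda A}=(I+\lambda A)^{-1}$ and $J_{\lambda B}$ are everywhere defined and firmly nonexpansive [1]. With $t=\lambda_2/\lambda_1$, the Glowinski–Le Tallec iteration is

$$x_{k+1}=Gx_k,\qquad G=J_{\lambda_1A}(I-\lambda_1B)J_{\lambda_2B}\big((1+t)J_{\lambda_1A}-tI\big)(I-\lambda_1B).\tag{2.1}$$

The R-linear rate of an orbit is $\limsup_k|x_k-x^*|^{1/k}$.

We call $A$ a subdifferential if $A=\partial g$ with $g$ proper, convex and lower semicontinuous. In that case, adding subgradient inequalities gives cyclic monotonicity:

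$$\sum_{i=1}^n\langle \xi_i,\eta_i-\eta_{i+1}\rangle\ge0\qquad\text{whenever }\xi_i\in A\eta_i,\quad \eta_{n+1}=\eta_1.\tag{2.2}$$

The next lemma combines the transportation formula for enlargements [5] with a standard estimate for Lipschitz operators (cf. [11]). We include its short proof.

**Lemma 2.1** *Let $B:H\to H$ be monotone and $L$-Lipschitz. For $x,x'\in H$ and $\vartheta\in[0,1]$,*

$$\big|B\big((1-\vartheta)x+\vartheta x'\big)-(1-\vartheta)Bx-\vartheta Bx'\big|^2\le L\langle Bx-Bx',x-x'\rangle .$$

*Proof* Put $\bar x=(1-\vartheta)x+\vartheta x'$, $\bar b=(1-\vartheta)Bx+\vartheta Bx'$ and $e=B\bar x-\bar b$. Averaging the monotonicity inequalities for $(y,x)$ and $(y,x')$ gives

$$0\le\langle By-\bar b,y-\bar x\rangle+\vartheta(1-\vartheta)\langle Bx-Bx',x-x'\rangle .$$

For $y=\bar x-e/(2L)$, the first term is at most $-|e|^2/(4L)$. Since $\vartheta(1-\vartheta)\le1/4$, the claim follows. □

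## 3 Convergence of the Glowinski–Le Tallec splitting method

We first determine what can be achieved in the parameter range of (1.1). The bounds on the separate factors in the next proof are of a known type [3,4,6].

**Proposition 3.1** *Assume (H) and $0<\lambda_2\le\lambda_1\le2\sigma$. Put*

$$\varphi=1-\lambda_1\delta(2-\lambda_1/\sigma),\qquad \psi=1+\lambda_2\delta(2+\lambda_2/\sigma).$$

*Then $G$ is Lipschitz with constant $\varphi/\sqrt\psi$. This rate is attained by a problem satisfying (H), and it is at least $1-5\sigma\delta$.*

*Proof* Let $\xi=x-x'$ and $\eta=Bx-Bx'$. For $0\le\nu\le1$ we have $\lambda_1^2\ge\nu\lambda_2^2$. Expanding, and using first co-coercivity and then strong monotonicity, we get

$$|\xi-\lambda_1\eta|^2-\nu|\xi+\lambda_2\eta|^2\le(\varphi-\nu\psi)|\xi|^2 .$$

The choices $\nu=0$ and $\nu=\varphi/\psi$ show that $I-\lambda_1B$ and $(I-\lambda_1B)J_{\lambda_2B}$ have Lipschitz constants $\sqrt\varphi$ and $\sqrt{\varphi/\psi}$. The other factors of $G$ are nonexpansive because $t\le1$.

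Equality holds on $H=\mathbb C$ when $A=0$ and $B$ is multiplication by a number with real part $\delta$ and squared modulus $\delta/\sigma$. The last assertion follows from $\varphi\ge1-\sigma\delta$ and $\psi\le1+8\sigma\delta$. □

A better order therefore requires other parameters. For the convergence proofs, we replace $A$ and $B$ by

$$x\mapsto\lambda_1\big(A(x+x^*)+Bx^*\big),\qquad x\mapsto\lambda_1\big(B(x+x^*)-Bx^*\big).$$

The steps become $1$ and $t$, the iterates are translated by $-x^*$, and $0\in A0$, $B0=0$. The new $B$ is $m$-strongly monotone, $\varepsilon$-Lipschitz and $1/\gamma$-co-coercive, where

$$m=\lambda_1\delta,\quad\varepsilon=\lambda_1L,\quad\gamma=\lambda_1/\sigma,\qquad m\le\varepsilon\le\gamma,\quad m\gamma\le\varepsilon^2 .$$

We also put

$$T=1+t,\qquad N=2+t,\qquad\theta=T/N,\qquad\chi=2-t^2 .$$

We often omit the index $k$ and mark the index $k+1$ by a superscript $+$. With $b=Bx$, one iteration reads

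$$y+a=x-b,\qquad z+tBz=y-ta,\qquad x^++\hat a=z-Bz,\tag{3.1}$$

where $a\in Ay$ and $\hat a\in Ax^+$. Define

$$\begin{gathered}
r=x-y=a+b,\qquad d=Bz-b,\qquad \beta=b^+-b,\qquad u=\hat a-a,\qquad w=a^+-a,\\
\rho=r^+-r=w+\beta,\qquad \zeta=Td+u,\qquad h=Nr+\zeta,\qquad v=Tr+\zeta .
\end{gathered}$$

Then (3.1) gives

$$\begin{gathered}
x-z=Tr+td,\qquad z-x^+=r+d+u,\qquad x-x^+=h,\qquad y-x^+=v,\\
y-y^+=h+\rho=Nr^++\zeta-T\rho .
\end{gathered}\tag{3.2}$$

Monotonicity of $A$ at the pairs $(y,x^+)$, $(x^+,y^+)$ and $(y,y^+)$ yields

$$\langle u,v\rangle\le0,\qquad\langle w-u,r^+\rangle\le0,\qquad\langle w,h+\rho\rangle\le0 .\tag{3.3}$$

The letter $K$ denotes a positive constant that may change from line to line. It is absolute unless stated otherwise.

**Lemma 3.1** *Let $1\le t\le2$ and $\varepsilon\le1$. Then*

$$\begin{gathered}
|d|+|\beta|\le K\varepsilon|r|,\qquad |u|+|w|+|\zeta|+|r^+|\le K|r|,\\
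|r|\le|x-z|,\qquad \tfrac m2|x|\le|r|\le3|x|,
\end{gathered}\tag{3.4}$$

*and*

$$|x^+|^2-|x|^2+2\langle x,b\rangle\le-\chi(|a|^2-|b|^2)+|a|^2-|\hat a|^2-2(t^2-1)\langle b,d\rangle .\tag{3.5}$$

*Proof* We have $\langle d,x-z\rangle\le0$ and $|d|\le\varepsilon|x-z|$. Hence $x-z=Tr+td$ gives $|r|\le|x-z|\le T|r|$, and so $|d|\le T\varepsilon|r|$. The first inequality of (3.3) gives $|u|\le T|r+d|$. This bounds $\zeta$ and $h$, and then $\beta$, because $|\beta|\le\varepsilon|h|$.

The map $x\mapsto r=x-J_A(x-Bx)$ is $3$-Lipschitz and vanishes at $0$. Thus $|r|\le3|x|$ and $|\rho|\le3|h|$, which bounds $r^+$ and $w$. Moreover, $\langle r-b,x-r\rangle=\langle a,y\rangle\ge0$ implies $m|x|^2\le\langle b,x\rangle\le2|r||x|$.

Taking squared norms in the three equations (3.1) and adding, we obtain

$$|x^+|^2-|x|^2+2\big(\langle x,b\rangle+T\langle y,a\rangle+T\langle z,Bz\rangle+\langle x^+,\hat a\rangle\big)=(t^2-1)(|a|^2-|b+d|^2)+|b|^2-|\hat a|^2 .$$

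The four inner products on the left are nonnegative, and (3.5) follows. □

Our first theorem concerns an arbitrary maximal monotone operator $A$.

**Theorem 3.1** *There are absolute constants $c,K>0$ with the following property. Assume (H), let $1\le t<\sqrt2$ and $\chi=2-t^2$, and suppose that*

$$0<\lambda_1\le c\min\{\chi/L,\ \sigma/\chi\},\qquad\lambda_2=t\lambda_1 .$$

*Then every sequence generated by (2.1) satisfies*

$$|x_k-x^*|\le K\chi^{-1/2}(1-c\lambda_1\delta)^k|x_0-x^*|\qquad(k\ge0).$$

*In particular, the choice $\chi=\sqrt{\sigma L}$, $\lambda_1=c\sqrt{\sigma/L}$ gives the rate $1-c^2\sigma\delta(\sigma L)^{-1/2}$.*

*Proof* In normalized form, the hypotheses are $\varepsilon\le c\chi$ and $\gamma\chi\le c$, with $0<\chi\le1$. Put $e=u-\theta w$ and $M=T+N$.

*Step 1: the residual.* By (3.2) and the strong monotonicity of $B$,

$$\langle d,Tr+td\rangle\le-m|x-z|^2,\qquad\langle\beta-d,r+d+u\rangle\le0 .$$

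Add the three inequalities (3.3) and these two, with weights $1,T,1,M/T,M$. The terms containing $r$ on the left sum to

$$M\langle w+\beta,r\rangle=\tfrac M2\big(|r^+|^2-|r|^2-|w+\beta|^2\big).$$

The terms quadratic in $(d,\beta)$ are bounded by $K\varepsilon^2|r|^2$. Collecting the others, we find

$$\tfrac M2(|r^+|^2-|r|^2)+|u|^2-t\langle u,w\rangle+\tfrac12|w|^2+N\langle\beta-d,e\rangle\le(K\varepsilon^2-m)|r|^2 .$$

Since $M\ge5$,

$$|u|^2-t\langle u,w\rangle+\tfrac12|w|^2=|e|^2+\frac\chi N\langle e,w\rangle+\frac{\chi M}{2N^2}|w|^2\ge\Big(1-\frac\chi{2M}\Big)|e|^2\ge\frac9{10}|e|^2 .$$

Young's inequality and (3.4) now give an absolute constant $K_1$ such that

$$K_1(|r^+|^2-|r|^2)\le-|e|^2-m|r|^2+K\varepsilon^2|r|^2 .\tag{3.6}$$

*Step 2: the distance.* By the second inequality of (3.3),

$$|\hat a|^2\ge|a^+|^2-2\langle r^+-b^+,w-u\rangle\ge|a^+|^2+2\langle b^+,w-u\rangle .$$

Here $w-u=w/N-e$ and $\langle b^+,w\rangle=\langle a^+,b^+\rangle-\langle a,b\rangle-\langle a,\beta\rangle$. Define

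$$\Phi=|x|^2+|a|^2+\tfrac2N\langle a,b\rangle .$$

Since $|b|\le|x|$, $|a|\le4|x|$ and $N\ge3$, we have $\frac89|x|^2\le\Phi\le K|x|^2$. We substitute into (3.5) and use $|a|^2-|b|^2\ge\frac12|r|^2-2|b|^2$:

$$\begin{aligned}
\Phi^+-\Phi+2\langle x,b\rangle&\le-\chi(|a|^2-|b|^2)+2\langle e,b+\beta\rangle+\tfrac2N\langle a,\beta\rangle-2(t^2-1)\langle b,d\rangle\\
&\le-\tfrac\chi2|r|^2+3\chi|b|^2+\chi^{-1}|e|^2+K\varepsilon(|r|^2+|b|^2).
\end{aligned}\tag{3.7}$$

*Step 3: contraction.* Let $V=\Phi+K_1\chi^{-1}|r|^2$. By (3.6) and (3.7),

$$V^+-V\le-2\langle x,b\rangle-\frac m\chi|r|^2+(3\chi+K\varepsilon)|b|^2-\Big(\frac\chi2-K\varepsilon-\frac{K\varepsilon^2}\chi\Big)|r|^2 .$$

Take $c$ so small that the last bracket is nonnegative and $(3\chi+K\varepsilon)\gamma\le1$. Since $|b|^2\le\gamma\langle x,b\rangle$ and $\langle x,b\rangle\ge m|x|^2$, we obtain

$$V^+-V\le-m\big(|x|^2+\chi^{-1}|r|^2\big)\le-mV/K .$$

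As $\frac89|x|^2\le V\le K\chi^{-1}|x|^2$, the result follows after decreasing $c$ if necessary. □

*Remark 3.1* The ratio $t=\sqrt2$ corresponds to the classical parameter $1-1/\sqrt2$ of the scheme, which is used in time discretization for reasons of accuracy. Theorem 3.1 stays below this ratio by a margin of order $\sqrt{\sigma L}$. For subdifferentials it is better to exceed it, as we show next.

**Theorem 3.2** *Let $\sqrt2<t<2$. There are constants $c,K>0$, depending only on $t$, with the following property. Assume (H), let $A$ be a subdifferential, and suppose that*

$$0<\lambda_1\le c\,\sigma(\sigma L)^{-4/5},\qquad\lambda_2=t\lambda_1 .$$

*Then every sequence generated by (2.1) satisfies*

$$|x_k-x^*|\le K\Big(\frac1{\lambda_1\delta}+\frac1{\sigma\delta}\Big)^{1/2}(1-c\lambda_1\delta)^k|x_0-x^*|\qquad(k\ge0).$$

*In particular, the largest of these steps gives the rate $1-c^2\sigma\delta(\sigma L)^{-4/5}$.*

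Until the end of the proof of this theorem, $K$ may depend on $t$, and $\omega=t^2-2>0$. In normalized form we have $A=\partial g$ with $g\ge g(0)=0$. The step condition reads $\gamma\varepsilon^4\le c^5$, and it implies $\varepsilon\le c$.

Inequality (2.2) for the cycle $(y,y^+,x^+)$ is $\langle u,v\rangle+\langle w,r^+\rangle\le0$. We add to it the last two inequalities of (3.3), with weights $T$ and $1$:

$$\langle u,\zeta-T\rho\rangle+\langle w,2Nr+\zeta+(N+1)\rho\rangle\le0 .$$

Substitute $u=\zeta-Td$ and $w=\rho-\beta$, and use $|\zeta|^2-t\langle\zeta,\rho\rangle+|\rho|^2\ge(1-\frac t2)(|\zeta|^2+|\rho|^2)$. This gives

$$N(|r^+|^2-|r|^2)+\big(1-\tfrac t2\big)(|\zeta|^2+|\rho|^2)-2\langle\beta,h\rangle\le T\langle d,\zeta-T\rho\rangle+\langle\beta,(N+1)\rho-\zeta\rangle .\tag{3.8}$$

By (3.8), $\rho$ and $\zeta$ are on average at most of order $\varepsilon|r|$. The next lemma gains a further factor $\varepsilon$. Its proof sums monotonicity inequalities between distant iterates, as in the multiplier method of Zames and Falb [14]; see [9] for the use of that method in optimization. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of square-summable $H$-valued sequences.

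**Lemma 3.2** *Let $A$ be a subdifferential, let $\sqrt2<t<2$, and let $\varepsilon$ be sufficiently small in terms of $t$. If $\sum_k|x_k|^2<\infty$, then*

$$\|\rho\|+\|\zeta\|+\|d-\theta\beta\|\le K\big(|r_0|+\varepsilon^2\|r\|\big).$$

*Proof* Extend $r,\zeta,d,\beta$ by zero to negative indices. Let $S$ be the unitary shift $(Sr)_k=r_{k+1}$ on $\ell^2(\mathbb Z;H)$, and put

$$\Delta_j=S^j-I,\qquad\Delta=\Delta_1,\qquad\Sigma_j=I+S+\dots+S^{j-1}.$$

Extend the other sequences by $\rho=\Delta r$, $h=Nr+\zeta$, $v=Tr+\zeta$, $u=\zeta-Td$ and $w=\rho-\beta$. Set

$$\begin{gathered}
Z^2=\|\rho\|^2+\|\zeta\|^2,\qquad\Gamma^2=|r_0|^2+\|\Delta\beta\|^2+\|d-\theta\beta\|^2,\qquad R_j=\|\Delta_jr\|,\\
s=-(\beta,h),\qquad p=(\beta,\rho),\qquad q=(\beta,\zeta).
\end{gathered}$$

Monotonicity of $B$ gives $s\ge0$. Also $N(\beta,r)=-s-q$.

Let $n\ge2$ be an integer, to be fixed in terms of $t$. Until it is fixed, constants $K$ are independent of $n$, while $K_n$ may depend on $n$ and $t$. We write

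$$X\lesssim Y\quad\text{if}\quad X\le Y+K_n\Gamma(\Gamma+Z),$$

and $X\approx Y$ if $X\lesssim Y$ and $Y\lesssim X$. We use two rules.

First, each inequality summed in Steps 1–4 is quadratic in terms of $r,\zeta,d,\beta$ whose indices are within $n+2$ of $k$. It holds for $k\ge n$ and is trivial for $k<-n-2$. By (3.4), the remaining indices contribute at most $K_n|r_0|^2$. So it may be summed over $\mathbb Z$, with $\lesssim$ in place of $\le$.

Second, let $|i|\le2n$ and $\xi\in\{\rho,\zeta\}$. The definition of $\Gamma$ gives

$$(\beta,S^i\xi)\approx(\beta,\xi),\qquad(d,S^i\xi)\approx\theta(\beta,\xi).\tag{3.9}$$

Since $S^ir-r$ is a signed sum of $|i|$ shifts of $\rho$, it follows that

$$(\beta,S^ir)\approx(\beta,r)+ip,\qquad(\beta,S^ih)\approx-s+Nip .\tag{3.10}$$

*Step 1: pairs at distance $j$, $1\le j\le n$.* Monotonicity of $A$ at $(y_k,y_{k+j})$ and at $(x_{k+1},x_{k+j+1})$ gives $0\lesssim E_j$ and $0\lesssim\hat E_j$, where

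$$E_j=-\big(\Delta_jr-\Sigma_j\beta,\ \Sigma_j(h+\rho)\big),\qquad\hat E_j=-\big(\Delta_j(r+\zeta-Td)-\Sigma_j\beta,\ S\Sigma_jh\big).$$

We compute $-(TE_j+\hat E_j)$. We have $\Sigma_j\rho=\Delta_jr$, $S\Sigma_j=\Sigma_j+\Delta_j$ and $(\Delta_jh,\Sigma_jh)=-\frac12\|\Delta_jh\|^2$. Hence the terms without $\beta$ and $d$ sum to

$$-\tfrac12\|\Delta_jh\|^2+TR_j^2+(\Delta_j(r+\zeta),\Delta_jh)=-\tfrac\omega2R_j^2+(\Delta_jr,\Delta_j\zeta)+\tfrac12\|\Delta_j\zeta\|^2 .$$

For the other terms, (3.9) and (3.10) give

$$\begin{gathered}
(\Sigma_j\beta,\Sigma_j(h+\rho))\approx j^2(p-s),\qquad(\Sigma_j\beta,S\Sigma_jh)\approx j^2(Np-s),\\
(\Delta_jd,S\Sigma_jh)=-(\Sigma_jd,\Sigma_j(N\rho+\Delta\zeta))\approx-j^2Tp .
\end{gathered}$$

Since $T^2-T-N=\omega$, they contribute $j^2(Ns+\omega p)$ up to $\approx$. Therefore

$$TE_j+\hat E_j+j^2(Ns+\omega p)\lesssim\tfrac\omega2R_j^2+2R_jZ .\tag{3.11}$$

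*Step 2: a long cycle.* Inequality (2.2) for $(y_k,y_{k+n},y_{k+n-1},\dots,y_{k+1})$ reads $\sum_{j=1}^n\langle a_{k+j}-a_k,y_{k+j-1}-y_{k+j}\rangle\le0$. Summing over $k$ gives

$$\sum_{j=1}^n\big(\Delta_jr-\Sigma_j\beta,\ S^{j-1}(h+\rho)\big)\lesssim0 .$$

By $h+\rho=NSr+\zeta-T\rho$ and (3.9)–(3.10),

$$\begin{aligned}
(\Delta_jr,S^{j-1}(h+\rho))&\ge\tfrac N2R_j^2-KR_jZ,\\
(\Sigma_j\beta,S^{j-1}(h+\rho))&\approx j(p-s)+\tfrac N2j(j-1)p .
\end{aligned}$$

With sums over $1\le j\le n$, put $R^2=\sum R_j^2$, $W=\sum j^2$ and $W'=\sum(j^2-j+2j/N)$. Then $W/2\le W'\le W$ and $W\ge n^3/3$. The cycle inequality and the sum of (3.11) give, respectively,

$$R^2\lesssim W'p+K\sqrt n\,RZ,\qquad W(Ns+\omega p)\lesssim\tfrac\omega2R^2+2\sqrt n\,RZ .\tag{3.12}$$

As $\omega>0$ and $s\ge0$, the second relation implies

$$W'p\le W\max\{p,0\}\lesssim\tfrac12R^2+K\sqrt n\,RZ .$$

Inserting this into the first relation and using Young's inequality, we get $R^2\lesssim KnZ^2$. The first relation in (3.12) now bounds $p$ from below, and the second bounds $p$ and $s$ from above. Thus

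$$R^2\lesssim KnZ^2,\qquad|p|+s\lesssim Kn^{-2}Z^2 .\tag{3.13}$$

*Step 3: the term $q$.* Choose an integer $j\in[n/2,n]$ with $R_j^2\le2R^2/n$. By (3.11) and (3.13), $E_j\lesssim KZ^2$. For $l=k\pm j$, inequality (2.2) for $(y_l,x_{k+1},y_k)$ reads

$$\langle a_k-a_l,v_k\rangle\le\langle a_l-a_k,y_l-y_k\rangle-\langle u_k,v_k\rangle .$$

We sum over $k$, writing $a_k-a_l=(r_k-r_l)+(b_l-b_k)$. The first difference contributes

$$((I-S^{\pm j})r,Tr+\zeta)\ge\tfrac T2R_j^2-R_jZ\ge-Z^2 .$$

The second contributes $\pm$ a sum of $j$ terms $(\beta,S^iv)$ with $|i|\le j$. Moreover, $(\beta,S^iv)\approx(q-Ts)/N+Tip$. Using both signs, we obtain

$$\tfrac jN|q-Ts|\lesssim E_j-(u,v)+Z^2+Tj^2|p| .\tag{3.14}$$

Now $v=TSr+\zeta-T\rho$. By the second inequality of (3.3),

$$-(u,Sr)\lesssim-(w,Sr)=-\tfrac12\|\rho\|^2+(\beta,r)+p .$$

Together with $u=\zeta-Td$ and (3.9), this yields $-(u,v)\lesssim K(Z^2+s+|p|+|q|)$. So (3.13) and (3.14) imply $n|q|\lesssim K(Z^2+|q|)$. For $n$ large in terms of $t$, we conclude that

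$$|q|\lesssim Kn^{-1}Z^2 .\tag{3.15}$$

*Step 4: choice of $n$.* Sum (3.8) and apply (3.9), (3.13) and (3.15):

$$\big(1-\tfrac t2\big)Z^2+2s\lesssim K(|p|+|q|)\lesssim Kn^{-1}Z^2 .$$

Fix $n$ so large that the last term is absorbed on the left. Then $Z^2+s\le K\Gamma(\Gamma+Z)$, and hence

$$Z^2+s\le K\Gamma^2 .\tag{3.16}$$

*Step 5: the bound on $\Gamma$.* By (3.2),

$$z-\big((1-\theta)x+\theta x^+\big)=\theta\zeta-td,\qquad\tfrac12(x_k+x_{k+2})-x_{k+1}=\tfrac12(h_k-h_{k+1}).$$

Lemma 2.1 on the segments $[x_k,x_{k+1}]$ and $[x_k,x_{k+2}]$ therefore gives, for $k\ge0$,

$$\begin{aligned}
|d-\theta\beta|^2&\le2\varepsilon^2|\theta\zeta-td|^2-2\varepsilon\langle\beta,h\rangle,\\
|\beta^+-\beta|^2&\le2\varepsilon^2|h^+-h|^2-8\varepsilon\langle\beta+\beta^+,h+h^+\rangle .
\end{aligned}$$

We have

$$-\langle\beta+\beta^+,h+h^+\rangle=-2\langle\beta,h\rangle-2\langle\beta^+,h^+\rangle+\langle\beta^+-\beta,h^+-h\rangle,$$

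and the sum of this expression over $k\ge0$ is at most $4s+K\Gamma Z$. Using (3.16), $\|d\|\le K\varepsilon\|r\|$ and $|\beta_0|\le K|r_0|$, we arrive at

$$\Gamma^2\le K\big(|r_0|^2+\varepsilon\Gamma^2+\varepsilon^4\|r\|^2\big).$$

For small $\varepsilon$ the middle term is absorbed, and (3.16) completes the proof. □

*Proof of Theorem 3.2* Put $U_k=|x_k|^2+\gamma|r_k|^2$.

*Step 1: an estimate for square-summable orbits.* Suppose that $\sum|x_k|^2<\infty$. We sum (3.5) over $k\ge0$, using $|a|^2-|b|^2=2\langle a,r\rangle-|r|^2$ and $|a|^2-|\hat a|^2\le-2\langle a,u\rangle$:

$$2(x,b)+\omega\|r\|^2\le|x_0|^2+2\omega(a,r)-2(a,u)-2(t^2-1)(b,d).\tag{3.17}$$

By convexity and (3.2), $\langle a^+,Nr^++\zeta-T\rho\rangle\le g(y)-g(y^+)$. Since $g\ge0$ and $g(y_0)\le\langle a_0,y_0\rangle\le K|x_0|^2$, summation gives

$$(a,r)\le K|x_0|^2+K\|a\|(\|\rho\|+\|\zeta\|).$$

The other two terms of (3.17) are

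$$\begin{aligned}
(a,u)&=(a,\zeta)-T(r,d)+T(b,d),\\
(b,d)&=(b,d-\theta\beta)-\tfrac\theta2\big(|b_0|^2+\|\beta\|^2\big).
\end{aligned}$$

Lemmas 3.1 and 3.2, together with $\|a\|\le\|r\|+\|b\|$, now yield

$$2(x,b)+\omega\|r\|^2\le K\Big(|x_0|^2+\varepsilon\|r\|^2+(\|r\|+\|b\|)\big(|r_0|+\varepsilon^2\|r\|\big)\Big).$$

By $\|b\|^2\le\gamma(x,b)$ and Young's inequality,

$$(x,b)+\tfrac{3\omega}4\|r\|^2\le KU_0+K(\varepsilon+\gamma\varepsilon^4)\|r\|^2 .$$

For small $c$, this gives $m\|x\|^2+\frac\omega2\|r\|^2\le KU_0$. Since $m\gamma\le\varepsilon^2\le1$,

$$\sum_{k\ge0}U_k\le\frac KmU_0,\qquad U_0\le9(1+\gamma)|x_0|^2 .\tag{3.18}$$

*Step 2: every orbit is square-summable.* We use a continuation argument of the kind employed by Megretski and Rantzer [10]. For $\tau\in[0,1]$, the operator $B_\tau=\tau B+(1-\tau)mI$ vanishes at $0$ and admits the same constants $m,\varepsilon,\gamma$. Let $G_\tau$ be the corresponding iteration map. Call $\tau$ *good* if all orbits of $G_\tau$ are square-summable.

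For $\tau=0$ we have $\beta=-mh$ and $|d|+|\beta|\le Km|r|$. Insert this into (3.8) and use $2|h|^2\ge N^2|r|^2-2|\zeta|^2$. Because $m\le c$ is small, Young's inequality gives $|r^+|^2\le(1-m)|r|^2$. As $|x|\le2|r|/m$, the value $0$ is good.

Each factor of $G_\tau$ vanishes at $0$ and is Lipschitz uniformly in $\tau$. Also $|B_\tau x-B_{\tau'}x|\le2|\tau-\tau'||x|$, and nonexpansiveness of resolvents gives $|J_{tB_\tau}x-J_{tB_{\tau'}}x|\le2t|\tau-\tau'||x|$. Hence

$$|G_\tau^kx|\le K^k|x|,\qquad|G_\tau^kx-G_{\tau'}^kx|\le kK^k|\tau-\tau'||x| .\tag{3.19}$$

By (3.18), there is an integer $k_0$, depending only on $t,m,\gamma$, with the following property. If $\tau$ is good, then for every $x$ some $k\in[1,k_0]$ satisfies $|G_\tau^kx|\le|x|/4$. If moreover $|\tau-\tau'|\le(4k_0K^{k_0})^{-1}$, then (3.19) gives $|G_{\tau'}^kx|\le|x|/2$.

So the norm along any orbit of $G_{\tau'}$ is repeatedly halved within $k_0$ steps, and it grows by a bounded factor in between. Thus $\tau'$ is good. After finitely many such increments, we find that $1$ is good.

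*Step 3: the rate.* We may now apply (3.18) from any index $k$. The tails $Y_k=\sum_{j\ge k}U_j$ satisfy $Y_k\le(K/m)(Y_k-Y_{k+1})$, that is, $Y_{k+1}\le(1-m/K)Y_k$. Therefore

$$|x_k|^2\le Y_k\le K\,\frac{1+\gamma}m\Big(1-\frac mK\Big)^k|x_0|^2 .$$

Since $(1+\gamma)/m=1/(\lambda_1\delta)+1/(\sigma\delta)$, the theorem follows after decreasing $c$ if necessary. □

We return to the original variables and prove that both orders are optimal.

**Theorem 3.3** *There is an absolute constant $K$ such that the following holds for all $0<\delta/L^2\le\sigma\le1/L$ and all $\lambda_1,\lambda_2>0$.*

*(a) There is a problem satisfying (H) in dimension at most four, with $B$ linear and $A$ the normal cone of a subspace, for which some orbit of (2.1) satisfies*

$$\limsup_k|x_k-x^*|^{1/k}\ge1-K\sigma\delta(\sigma L)^{-4/5}.$$

*(b) There is a problem satisfying (H) in dimension at most four, with $B$ linear, for which some orbit of (2.1) satisfies*

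$$\limsup_k|x_k-x^*|^{1/k}\ge1-K\sigma\delta(\sigma L)^{-1/2}.$$

*Proof* By scaling, assume $L=1$, so that $\delta\le\sigma\le1$. We may assume $\delta\le1/32$, since otherwise both bounds are trivial for large $K$. Put $\Lambda=\lambda_1+\lambda_2$. For $A=0=N_H$ and $B=\delta I$, the rate is

$$\frac{(1-\lambda_1\delta)^2}{1+\lambda_2\delta}\ge1-2\Lambda\delta .\tag{3.20}$$

In all examples below $G$ is linear, and we identify $\mathbb C$ with $\mathbb R^2$. The examples of Steps 1–3 are admissible in both parts, and those of Step 4 in part (b). If an admissible example has an eigenvalue of modulus greater than one, we are done. Assume that none has. By (3.20), it suffices to prove $\Lambda\le K\sigma^{1/5}$ for (a) and $\Lambda\le K\sigma^{1/2}$ for (b).

We first record a formula. Let $B$ be linear, let $A=N_C$ for a subspace $C$ with orthogonal projection $P$, and put $J=J_{\lambda_2B}$. For $x\in C$, the middle step produces $z=x-\Lambda JPBx$. Since $(I-\lambda_1B)J=I-\Lambda BJ$,

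$$Gx=x-\big((\lambda_1+\Lambda)I-\Lambda^2PBJ\big)PBx .$$

If $C$ is the real or complex line spanned by a unit vector $e$, then $Ge=\mu e$, where

$$\mu=1-F\,e^*Be,\qquad F=\lambda_1+\Lambda-\Lambda^2e^*BJe=\frac{\Lambda^2e^*Je-\lambda_1^2}{\lambda_2}.\tag{3.21}$$

*Step 1: $\Lambda\le32$.* The example $A=0$, $B=I$ gives $(1-\lambda_1)^2\le1+\lambda_2$, so $\lambda_1^2\le2\Lambda$. If $\Lambda>32$, then $\lambda_2\ge\Lambda/2$ and $\lambda_1^2/\lambda_2\le4$. For $B=\operatorname{diag}(1,\delta)$ and $e=(1,1)/\sqrt2$, we then have $e^*Be\ge1/2$ and

$$F\ge\frac\Lambda{2(1+\Lambda\delta)}-4>4 .$$

Thus $\mu<-1$, a contradiction. Since $\Lambda\le32$, we may assume from now on that $\sigma$ is below any fixed absolute constant.

*Step 2: $\lambda_2\le\lambda_1$.* Take $A=0$ on $\mathbb C$, and let $B$ be multiplication by a number of modulus one and real part $\sigma$. Then $(1-2\lambda_1\sigma+\lambda_1^2)^2\le1+2\lambda_2\sigma+\lambda_2^2$, which implies

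$$2\lambda_1^2-\lambda_2^2\le4\Lambda\sigma .\tag{3.22}$$

If $\lambda_2\le\lambda_1$, this gives $\Lambda\le16\sigma$, and both parts follow. Assume henceforth that $\lambda_2\ge\lambda_1$.

*Step 3: part (a).* On $\mathbb C^2$ take $e=(1,0)$ and

$$B=\sigma I+\frac i4\begin{pmatrix}4\xi&1\\1&1\end{pmatrix},\qquad0\le\xi\le\frac14 .$$

For $\sigma\le1/2$, this operator is $\sigma$-strongly monotone and $1$-Lipschitz, so it satisfies (H). Let $F_0$ be the value of $F$ when $\sigma$ and $\xi$ are replaced by zero. With $\ell=\lambda_2/4$, the corresponding value of $e^*Je$ is $(1+i\ell)/(1+\ell^2+i\ell)$. As $\Lambda/2\le\lambda_2\le\Lambda\le32$,

$$\operatorname{Im}F_0=\frac{\Lambda^2}{\lambda_2}\,\frac{\ell^3}{(1+\ell^2)^2+\ell^2}\ge\frac{\Lambda^4}K,\qquad|F_0|\le K\Lambda .$$

The resolvent identity gives $|F-F_0|\le\Lambda^2(\sigma+\xi)$. Since $\mu=1-(\sigma+i\xi)F$,

$$0\ge\operatorname{Re}\mu-1\ge\frac{\xi\Lambda^4}K-2\Lambda^2\xi^2-K\Lambda\sigma .$$

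Taking for $\xi$ a sufficiently small absolute multiple of $\Lambda^2$, we get $\Lambda^5\le K\sigma$. This proves (a), and it shows that $\Lambda$ is small when $\sigma$ is small.

*Step 4: part (b).* For $A=i/\lambda_1$ and $B=\delta$ on $\mathbb C$, the rate is at least $\frac12\sqrt{1+t^2}\,(1-2\Lambda\delta)$. Hence $1\le t\le2$, and all expansions below are uniform on this interval. Put $\eta=\lambda_1/2$ and take

$$\lambda_1A=\operatorname{diag}(\alpha_1,\alpha_2),\quad\alpha_1=-i\eta,\quad\alpha_2=iN,\qquad B=\sigma I+\frac i2\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then (H) holds. At first we omit the term $\sigma I$ and treat $\alpha_1$ as an independent small parameter. Put

$$\mu_j=\frac{1-t\alpha_j}{(1+\alpha_j)^2}\quad(j=1,2),\qquad D=\frac{2-t(\alpha_1+\alpha_2)}{(1+\alpha_1)(1+\alpha_2)}.$$

Multiplying the matrices in (2.1) gives

$$\operatorname{tr}G=\frac{(1-t\eta^2)(\mu_1+\mu_2)-T\eta^2D}{1+t^2\eta^2},\qquad\det G=\frac{\mu_1\mu_2(1+\eta^2)^2}{1+t^2\eta^2}.$$

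Since $\mu_2$ stays away from $1$, the matrix $G$ has a simple eigenvalue near $1$, namely

$$\mu=\mu_1\big(1-\eta^2\Psi(\alpha_1)\big)+O(\eta^4),\qquad\Psi(\alpha_1)=\frac{tT\mu_1+N\mu_2+TD}{\mu_1-\mu_2}.$$

Evaluating and differentiating this rational function at $\alpha_1=0$ gives

$$\Psi(0)=\frac N{\alpha_2},\qquad\Psi'(0)=-tT^2+\frac N{\alpha_2^2}+\frac\chi{\alpha_2}+\frac{t^2T^2}{N+\alpha_2}.$$

Thus $\operatorname{Re}\Psi(0)=0$ and $\operatorname{Im}\Psi'(0)=-(2\chi+t^2T^2)/(2N)\le-3/4$. At $\alpha_1=-i\eta$ we obtain

$$\operatorname{Re}\Psi\le-\tfrac34\eta+K\eta^2,\qquad|\mu_1|=1-\tfrac\chi2\eta^2+O(\eta^4).$$

Restoring the term $\sigma I$ changes $G$, and hence this simple eigenvalue, by $O(\eta\sigma)$. Moreover, (3.22) gives $\chi\eta^2\le\Lambda\sigma\le6\eta\sigma$. Consequently,

$$1\ge|\mu|\ge1+\tfrac34\eta^3-K\eta^4-K\eta\sigma .$$

As $\eta$ is small, $\eta^2\le K\sigma$. Hence $\Lambda\le6\eta\le K\sigma^{1/2}$, which proves (b). □

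*Remark 3.2* The optimality proved here concerns the Glowinski–Le Tallec method. Under (H), the tuned Peaceman–Rachford method has rate $\sqrt{(\kappa-1)/(\kappa+1)}$ [6, Theorem 6.5]. Theorem 3.3 shows that no constant steps in (2.1) match this order in the worst case as $\sigma L\to0$.

## 4 Application to equilibrium problems

Let $C\subset H$ be nonempty, closed and convex. Let $f:H\times H\to\mathbb R$ satisfy $f(x,x)=0$, with $f(x,\cdot)$ convex and differentiable at $x$, for every $x\in H$. We seek $x^*\in C$ such that

$$f(x^*,y)\ge0\qquad\text{for all }y\in C.\tag{4.1}$$

As in [13], put $A=N_C$ and $Bx=\nabla_2f(x,x)$. Condition (4.1) says that $x^*$ minimizes $f(x^*,\cdot)$ over $C$, which is equivalent to $0\in Ax^*+Bx^*$. The resolvent of $A$ is the projection $P_C$. For $\lambda_1=\lambda$ and $\lambda_2=3\lambda/2$, iteration (2.1) becomes

$$\begin{cases}
y_k=P_C(x_k-\lambda Bx_k),\\[2pt]
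z_k=\big(I+\tfrac32\lambda B\big)^{-1}\big(\tfrac52y_k-\tfrac32(x_k-\lambda Bx_k)\big),\\[2pt]
x_{k+1}=P_C(z_k-\lambda Bz_k).
\end{cases}\tag{4.2}$$

**Corollary 4.1** *There are absolute constants $c,K>0$ with the following properties.*

*(a) Suppose that $B$ is $\delta$-strongly monotone and $L$-Lipschitz on $H$, and let $\kappa=L/\delta$. For $\lambda=c\kappa^{-1/5}/L$, the sequence (4.2) converges to the unique solution of (4.1), and*

$$|x_k-x^*|\le K\kappa\,\big(1-c^2\kappa^{-6/5}\big)^k|x_0-x^*| .$$

*(b) For all $0<\delta\le L$ and $\lambda_1,\lambda_2>0$, there is an equilibrium problem satisfying these assumptions for which some orbit of (2.1) has R-linear rate at least $1-K\kappa^{-6/5}$.*

*Proof* Assumption (H) holds with $\sigma=\delta/L^2$, and $N_C$ is the subdifferential of the indicator function of $C$. Part (a) is Theorem 3.2 with $t=3/2$. Part (b) follows from Theorem 3.3(a) with $f(x,y)=\langle Bx,y-x\rangle$. □

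*Remark 4.1* To reduce the error by a factor $\eta\in(0,1/2)$, iteration (4.2) needs $O(\kappa^{6/5}\log(\kappa/\eta))$ iterations. The rate in [13, Section 4] gives $O(\kappa^2\log(1/\eta))$, with the same operator evaluations per iteration. If $N_C$ is replaced by an arbitrary maximal monotone operator, Theorem 3.1 gives $O(\kappa^{3/2}\log(\kappa/\eta))$, and Theorem 3.3(b) shows that the exponent $3/2$ is optimal for the method.

## 5 Conclusion

Under (H), we have determined the best worst-case order of the linear rate of the Glowinski–Le Tallec method with constant steps. For general maximal monotone $A$, it is reached with $(\lambda_2/\lambda_1)^2=2-\sqrt{\sigma L}$. For subdifferentials, including the normal cones of equilibrium problems, it is reached with any fixed ratio in $(\sqrt2,2)$.

These rates are R-linear, whereas (1.1) is a one-step contraction factor. We have not computed the constants $c$ and $K$, so the improvement over (1.1) is guaranteed only when $\sigma L$ is sufficiently small. Explicit constants and the effect of variable steps remain to be studied.
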